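# The cost of a heterogeneous effect in the integrative analysis of many small censored data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneity pursuit rests on the expectation that an effect shared by all data sources can be estimated with the precision of the pooled sample. We examine this expectation under the Cox model when $K$ sources have a fixed size $m$ and some continuous covariates, specified in advance, have source-specific effects bounded by $\tau$. The baseline hazards and the subject-specific laws of independent censoring are unknown, and risk is evaluated conditionally on a typical design. We first find all unbiased estimating functions based on the censored ranks of one source. With one heterogeneous covariate, fixed $\tau$, and regularity and sparsity conditions, we then show that the minimax error for an $s$-sparse vector of $p$ homogeneous effects has exact order $\{s\log(2p)/K\}^{1/(2+\kappa_m)}$, with an explicit logarithmic correction when $m=3$. The exponent equals $1/3,1/3,3/8,5/13,7/17$ for $m=2,\dots,6$ and never reaches $1/2$. The pooled rate is restored exactly when $\tau^{M_m-1}$ is at most of its order, where $M_m\asymp3^{m/3}$ is the largest product of positive integers with sum $m$. For a scalar homogeneous effect of a continuous covariate, bounded away from zero, the power $M_m-1$ becomes $m!-1$ if censoring is known to be absent. In that setting, with fixed $\tau$ and $m\ge3$, arbitrarily light censoring costs a power of $K$.

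**Keywords** Censored ranks · Homogeneity pursuit · Incidental parameters · Integrative analysis · Minimax rate

**Mathematics Subject Classification** 62N01 · 62N02 · 62C20

## 1 Introduction

Survival data on one scientific question often come from many sources, none of which is large enough on its own. Integrative analysis gives each source its own model and borrows strength through the effects they share. Cheng et al. (2015) and Tang et al. (2019) separated homogeneous from heterogeneous effects by penalizing the Cox partial likelihood. Cai et al. (2022) worked from summary statistics with uncensored outcomes, and Ye et al. (2024) developed a summary-based method for high-dimensional censored data.

The motivation, spelled out in Remark 2.3 of Ye et al. (2024), is that a homogeneous effect draws on all sources and should therefore be estimated accurately. Their normality theorem supports this for large sources. Once one effect is heterogeneous, its conditions require the average source size to grow faster than $K^3$. Clinics, practices and families, however, are numerous and small. Does pooling still deliver the pooled rate?

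If only the baseline hazards differ, it does, because the stratified partial likelihood eliminates them (Holt and Prentice 1974; Ridder and Tunalı 1999). Source-specific slopes are incidental parameters (Neyman and Scott 1948) that stratification does not remove. Several general approaches to such parameters exist. Bonhomme (2012) introduced functional differencing to find exact moment conditions, and Honoré and Weidner (2020) derived such conditions for dynamic logit models. Honoré and Kyriazidou (2000) matched observations with nearly equal covariates. Chamberlain (2010) showed that the parametric rate can be unattainable in binary panels. Approximate elimination has been pursued through projected scores and higher-order orthogonality (Waterman and Lindsay 1996; Mackey et al. 2018; Bonhomme et al. 2024, 2026) and through approximate operator methods (Dhaene and Weidner 2023; Beyhum et al. 2026).

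These works do not give the best attainable rate in our problem, where each small source also carries an unknown baseline hazard and unknown censoring laws. We are not aware of a description of the available moment conditions, or of matching risk bounds, for this model.

In this article, we provide both. First, we construct a basis for the functions of censored ranks in which all unbiased estimating functions can be read off. Second, for one continuous heterogeneous covariate and fixed $m$, we determine the exact order of the design-conditional minimax risk. Pair matching is optimal for $m=2$, and its exponent $1/3$ is improved for every $m\ge4$. Third, for any fixed number of heterogeneous covariates, we find how small their effects must be for the pooled rate to hold. Finally, in a scalar setting, we prove that censoring changes these exponents however light it is. The lower bounds allow access to raw data, so they apply to summary-based methods as well.

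## 2 Methods

### 2.1 Integrative analysis with many small sources

There are $K$ sources with $m\ge2$ subjects each. Subject $i$ of source $k$ has covariates $X_i^{(k)}\in\mathbb R^p$, whose effects are homogeneous or null, and $Z_i^{(k)}\in\mathbb R^q$, whose effects may be heterogeneous. The event time $\widetilde T_i^{(k)}$ has hazard

$$\lambda_0^{(k)}(t)\,w_i^{(k)},\qquad w_i^{(k)}=\exp\{\mu^{\mathrm T}X_i^{(k)}+\alpha^{(k)\mathrm T}Z_i^{(k)}\}.\tag{1}$$

Each $\lambda_0^{(k)}$ is locally integrable with infinite integral. The censoring time $C_i^{(k)}\in(0,\infty]$ has a law that is absolutely continuous on $(0,\infty)$ and may vary between subjects. Given the covariates, all event and censoring times are independent. We observe the exit time $T_i^{(k)}=\widetilde T_i^{(k)}\wedge C_i^{(k)}$ and the event indicator $\Delta_i^{(k)}$.

Let $\Theta$ consist of all parameters with

$$\mu\in\mathcal B=\{b:\|b\|_0\le s,\ \|b\|_1\le B\},\qquad \|\alpha^{(k)}\|_\infty\le\tau,\qquad \mathbb P(\Delta_i^{(k)}=0)\le\gamma .$$

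With the covariates held fixed, define

$$R_K=\inf_{\widehat\mu}\sup_\Theta\{\mathbb E\|\widehat\mu-\mu\|_2^2\}^{1/2},\qquad \epsilon=\frac{s\log(2p)}K .$$

We call $\sqrt\epsilon$ the *pooled rate*.

A *block system* $\mathcal G$ is a nonempty family of disjoint subsets of $[m]=\{1,\dots,m\}$, of sizes $g_1,\dots,g_L\ge2$. A *transversal* $A$ contains one subject from each block. We write $z_A=\sum_{i\in A}z_i$, and similarly for other covariates and linear predictors, but $w_A=\prod_{i\in A}w_i$. Put

$$N(\mathcal G)=\prod_lg_l-1,\quad d(\mathcal G)=\sum_l(g_l-1),\quad M_m=1+\max_{\mathcal G}N(\mathcal G),\quad \kappa_m=\min_{\mathcal G}\frac{d(\mathcal G)}{N(\mathcal G)}.\tag{2}$$

Let $r(\mathcal G)$ be the least $r$ such that, for almost every $z\in(\mathbb R^q)^m$, each function $A\mapsto1\{i\in A\}$ on transversals is a polynomial of degree at most $r$ in $z_A$. Set $r_{m,q}=\max_{\mathcal G}r(\mathcal G)$.

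### 2.2 Estimation procedure

A *rule* consists of a block system, a set $\mathcal Z$ of source designs, and weights $a_A(z)$ on the transversals with $\sum_Aa_A=0$ and $\sum_A|a_A|=1$. Let $Y_{kA}$ indicate that, in source $k$, every member of $A$ is the first of its block to exit and exits by an event. Let $\bar X_{kA}$ be $X_A^{(k)}$ minus its average over transversals. With the weights evaluated at $Z^{(k)}$, define

$$U(b)=\sum_{k:\,Z^{(k)}\in\mathcal Z}\xi_k\sum_AY_{kA}\,a_A\exp(-b^{\mathrm T}\bar X_{kA}),\qquad \xi_k=\sum_Aa_AX_A^{(k)}.\tag{3}$$

Thus $\xi_k=\sum_iv_iX_i^{(k)}$, where $v_i(z)=\sum_{A\ni i}a_A(z)$. For $q=1$ we use the divided-difference weights

$$a_A(z)\ \propto\ \prod_{A'\ne A}(z_A-z_{A'})^{-1}.\tag{4}$$

Write $\|u\|_{(2s)}=\max\{\theta^{\mathrm T}u:\|\theta\|_2\le1,\|\theta\|_0\le2s\}$, $h_0=\epsilon^{1/(2+q)}$ and $\rho=(sh_0^2)^{1/4}$.

**Step 1.** Use the single block $\{1,2\}$, the weights $\pm1/2$ and $\mathcal Z=\{\|z_1-z_2\|_\infty\le h_0\}$. Let $\widetilde\mu$ minimize $\|U(b)\|_{(2s)}$ over $\mathcal B$.

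**Step 2.** With a second rule, let $\widehat\mu$ minimize $\|U(b)\|_{(2s)}$ over $\{b\in\mathcal B:\|b-\widetilde\mu\|_1\le\rho\}$.

Step 1 is pair matching in the manner of Honoré and Kyriazidou (2000). The rules for Step 2 are specified in Appendix A.3.

### 2.3 Theoretical properties

We begin with one source. Its *pattern* is the order of the exit times together with the event indicators, so there are $2^mm!$ patterns.

A *diagram* $\sigma$ is an ordered list $(G_1,\dots,G_L)$, $L\ge0$, of disjoint nonempty subsets of $[m]$, some of which are *marked*. A marked block comes with a *leader* $i_l\in G_l\setminus\{\min G_l\}$. Let $\mathcal T_\sigma$ be the set of transversals of the unmarked blocks, with $\mathcal T_\sigma=\{\emptyset\}$ if there are none. A choice of $A\in\mathcal T_\sigma$ supplies leaders for the unmarked blocks. Let $\Psi_{\sigma,A}$ be the indicator that:

- each leader is the first of its block to exit;
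- the leaders exit in the order of their blocks;
- every member of $A$ exits by an event.

**Theorem 2.1** (Unbiased estimating functions) *Consider one source with relative risks $w_1,\dots,w_m>0$, and let $\gamma\in(0,1)$.*

(i) *The $\Psi_{\sigma,A}$ form a basis of the space of functions of the pattern.*

(ii) *$\mathbb E\Psi_{\sigma,A}=w_AI_\sigma$, where $I_\sigma$ does not depend on $A$.*

(iii) *The function $\sum a_{\sigma,A}\Psi_{\sigma,A}$ has mean zero under all baseline hazards and censoring laws with censoring probabilities at most $\gamma$ if and only if $\sum_{A\in\mathcal T_\sigma}a_{\sigma,A}w_A=0$ for every $\sigma$.*

**Remark 2.1** The functions $\alpha\mapsto\exp(\alpha^{\mathrm T}z_A)$ with distinct $z_A$ are linearly independent. Hence, for given $\mu$ and $\tau>0$, some nonzero function of the pattern has mean zero for all nuisance values if and only if two disjoint nonempty groups of equal size have the same sum of $Z$. With continuous covariates this has probability zero.

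For the risk bounds, $m$, $q$, $B$ and $\gamma$ are fixed, $K\to\infty$, and $p$ and $s$ may grow. We use the following assumptions, in which $c$ and $C$ are positive constants.

**(A1)** The pairs $(X_i^{(k)},Z_i^{(k)})$ are independent copies of $(X,Z)$. The vector $Z$ has a density on $[0,1]^q$ between $c$ and $C$.

**(A2)** Almost surely, $\|X\|_\infty\le1$, $\operatorname{Cov}(X\mid Z)\succeq c\mathbf I$ and $\mathbb E(XX^{\mathrm T}\mid Z)\preceq C\mathbf I$.

**(A3)** $1\le s\le\min(p,C\sqrt p)$ and $s^{2+q/2}\log(2p)/K\to0$.

Any fixed $s\le p$ satisfies (A3). Relations such as $R_K\asymp\delta_K$ are asserted on a set of designs whose probability tends to one. Their constants do not depend on $K$, $p$ or $s$.

**Theorem 2.2** (Minimax rate) *Suppose that (A1)–(A3) hold, that $q=1$, and that $\tau>0$ and $\gamma\in(0,1)$ are fixed. Then*

$$R_K\asymp\begin{cases}\epsilon^{1/(2+\kappa_m)},&m\ne3,\\ \{\epsilon/\log(1/\epsilon)\}^{1/3},&m=3.\end{cases}$$

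**Theorem 2.3** (Tolerable heterogeneity) *Suppose that (A1)–(A3) hold, that $q\ge1$ and $\gamma\in(0,1)$, and that $\tau=\tau_K>0$ is bounded. Put $r=r_{m,q}$.*

(i) *If $\tau^r=O(\sqrt\epsilon)$, then $R_K\asymp\sqrt\epsilon$.*

(ii) *If $\tau^r/\sqrt\epsilon\to\infty$, then $R_K/\sqrt\epsilon\to\infty$ in probability.*

(iii) *$r_{m,1}=M_m-1$, and in general $(M_m^{1/q}-1)/m\le r_{m,q}\le3q\,3^{m/(3q)}$.*

Neither exponent depends on $\gamma>0$. The next result shows a discontinuity at $\gamma=0$.

**Theorem 2.4** (Effect of censoring) *Let $p=s=q=1$. Suppose that the covariate pairs are independent with a common density on $[-1,1]\times[0,1]$ bounded above and away from zero. Replace $\mathcal B$ by $[b_1,b_2]$, where $0<b_1<b_2$.*

(i) *For every $\gamma\in(0,1)$, Theorems 2.2 and 2.3 remain valid.*

(ii) *For $\gamma=0$, parts* (i) *and* (ii) *of Theorem 2.3 hold with $r=m!-1$. For fixed $\tau$, $R_K\lesssim K^{-1/(2+\kappa_m^0)}$, where $\kappa_m^0=(m-1)/(m!-1)$.*

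**Remark 2.2** For $m\ge3$ we have $\kappa_m^0<1/(m-1)!\le1/(M_m-1)\le\kappa_m$. In the setting of Theorem 2.4 with fixed $\tau$, censoring therefore costs a power of $K$. With triples, the risk is $O(K^{-5/12})$ without censoring and has exact order $(K\log K)^{-1/3}$ for every $\gamma\in(0,1)$.

All proofs are deferred to the Appendix.

## 3 Illustrations

Take $m=4$, $q=1$ and the blocks $\{1,2\},\{3,4\}$. Write $y=z_2-z_1$ and $y'=z_4-z_3$. On the transversals $\{1,3\},\{2,3\},\{1,4\},\{2,4\}$, the weights (4) are proportional to

$$y'-y,\qquad-(y+y'),\qquad y+y',\qquad y-y'.$$

They annihilate $1$, $z_A$ and $z_A^2$. Retaining the sources with $|y|,|y'|\le h$ gives bias of order $h^3$ and, for fixed $p$, standard error of order $(Kh^2)^{-1/2}$. Balancing them gives $K^{-3/8}$. By Theorem 2.2, no use of the raw data does better.

Table 1 evaluates (2). The best block system depends on the goal. For $m=6$, three pairs are best at fixed $\tau$, whereas two triples tolerate the most heterogeneity at the pooled rate.

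**Table 1** Exponents for one heterogeneous covariate

| $m$ | Block sizes attaining $\kappa_m$ | $1/(2+\kappa_m)$ | $M_m-1$ | $m!-1$ |
|---|---|---|---|---|
| 2 | 2 | 1/3 | 1 | 1 |
| 3 | 3 | 1/3 | 2 | 5 |
| 4 | 2, 2 | 3/8 | 3 | 23 |
| 5 | 2, 3 | 5/13 | 5 | 119 |
| 6 | 2, 2, 2 | 7/17 | 8 | 719 |
| 7 | 2, 2, 3 | 11/26 | 11 | 5039 |
| 8 | 2, 2, 2, 2 | 15/34 | 17 | 40319 |

## 4 Discussion

With sources of fixed size, a single continuous covariate with heterogeneous effects of fixed magnitude rules out the pooled rate, even when the homogeneity structure is known. The loss in the exponent falls quickly with the source size, since $\kappa_m\le m/(M_m-1)$. Our constants depend on $m$, so the results do not describe efficiency for growing sources. The estimator serves to attain the rates, and we claim neither computational efficiency nor a privacy guarantee for it.

The lower bounds use unrestricted baseline hazards, subject-specific censoring laws and conditioning on the design. A common censoring law, or random slopes independent of the covariates, may permit faster rates. The exact rate at fixed $\tau$ remains open for $q\ge2$, and for $\gamma=0$ we have only an upper bound. It would also be useful to attain these rates without knowing which covariates are heterogeneous.

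## Appendix

Throughout, $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 2.1

Let $S_j(t)=\mathbb P(T_j>t)$. Subject $j$ exits with density $-S_j'$, and exits by an event with density $w_j\lambda_0S_j$. For a diagram $\sigma$, let $G_0$ contain the subjects in none of its blocks. Independence gives (ii) with

$$I_\sigma(S)=\prod_{j\in G_0}S_j(0)\int_{0<t_1<\dots<t_L}\prod_{l=1}^LJ_l(t_l)\,dt,\tag{5}$$

where $J_l=\lambda_0\prod_{j\in G_l}S_j$ for an unmarked block and $J_l=-S_{i_l}'\prod_{j\in G_l\setminus\{i_l\}}S_j$ for a marked block. The first factor equals one. We retain it so that $I_\sigma$ is linear in each $S_j$.

Set $\lambda_0=1$ and $\nu=\gamma/5$. For $w^*\in(0,\infty)^m$, let $\mathcal S(w^*)$ consist of the vectors of survival functions

$$S_j(t)=e^{-(1+3\nu)w_j^*t}+f_j(t),\qquad f_j\in C_c^\infty(0,\infty),$$

whose hazards $-S_j'/S_j$ lie in $[(1+2\nu)w_j^*,(1+4\nu)w_j^*]$. Whenever

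$$\max_j|w_j/w_j^*-1|\le\nu,\tag{6}$$

any $S\in\mathcal S(w^*)$ is produced by the censoring hazards $-S_j'/S_j-w_j\in[\nu w_j^*,5\nu w_j^*]$. The censoring probabilities are then at most $\gamma$.

**Lemma A.1** *The functions $I_\sigma$ are linearly independent on $\mathcal S(w^*)$.*

*Proof* Suppose that a nontrivial combination $\sum b_\sigma I_\sigma$ vanishes. By multilinearity it vanishes when each $S_j$ ranges over the span of its admissible values. That span contains the displayed exponential and all of $C_c^\infty(0,\infty)$.

Among the diagrams with $b_\sigma\ne0$, take one with the most blocks, say $G_1,\dots,G_L$. Choose nonzero smooth functions $\chi_l\ge0$ supported in $(l,l+1)$. For $j\in G_l$, set $S_j(t)=\chi_l(t)e^{-y_jt}$, where $\sum_{j\in G_l}y_j=0$. For $j\in G_0$, choose $S_j$ with $S_j(0)=1$ that vanishes on $[1,L+1]$.

Let $\sigma'$ have at most $L$ blocks and $I_{\sigma'}(S)\ne0$. Every $j\notin G_0$ lies in a block of $\sigma'$, because $S_j(0)=0$. Each block of $\sigma'$ lies within one of $G_0,\dots,G_L$, because products across these sets vanish. So $\sigma'$ has exactly the blocks $G_1,\dots,G_L$, and the supports force the same order. Since $\int\chi_l'\chi_l^{|G_l|-1}=0$,

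$$I_{\sigma'}(S)=\prod_l\Big(\int\chi_l^{|G_l|}\Big)\prod_{l\text{ marked in }\sigma'}y_{i_l}.$$

The $y_j$ with $j\in G_l\setminus\{\min G_l\}$ are free variables, and different markings give different monomials. All their coefficients must vanish, a contradiction. ∎

Part (iii) follows from (ii) and Lemma A.1 with $w^*=w$. If $\sum a_{\sigma,A}\Psi_{\sigma,A}$ is the zero function, then $\sum_Aa_{\sigma,A}w_A=0$ for every $\sigma$ and every $w$, so all coefficients vanish.

It remains to count the pairs $(\sigma,A)$. A block of size $g$ has $g$ possible leaders if unmarked and $g-1$ if marked. The exponential generating function of the pairs is therefore

$$\frac{e^x}{1-\sum_{g\ge1}(2g-1)x^g/g!}=\frac1{1-2x}.$$

There are $2^mm!$ pairs, which proves (i). ∎

### A.2 Properties of block systems

**Lemma A.2** *For $q=1$ and any block system, the vector $v(z)$ given by (4) is not identically zero.*

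*Proof* Take disjoint transversals $A_1,A_2$ and $i\in A_1$. The linear form $z_A-z_{A'}$ is a nonzero multiple of $z_{A_1}-z_{A_2}$ only if $\{A,A'\}=\{A_1,A_2\}$. Hence exactly one term of

$$V_i(z)=\sum_{A\ni i}\prod_{A'\ne A}(z_A-z_{A'})^{-1}$$

has a pole along $z_{A_1}=z_{A_2}$. Thus $V_i\not\equiv0$. ∎

*Proof of Theorem 2.3(iii)* The function $V_i$ is the coefficient of degree $N(\mathcal G)$ in the Lagrange interpolant of $1\{i\in A\}$. So $r(\mathcal G)=N(\mathcal G)$ when $q=1$.

For general $q$, the indicator of one transversal is a product of at most $m$ functions $1\{i\in A\}$. Polynomials of degree at most $mr_{m,q}$ therefore interpolate all functions on transversals. This gives $(mr_{m,q}+1)^q\ge M_m$.

For the upper bound, list the subjects block by block and cut the list into $q$ runs of length at most $\lceil m/q\rceil$. For $i$ in run $j$, let $z_i$ be $2^{-i}$ times the $j$th unit vector. The points $z_A$ are distinct. A run splits at most two blocks, so the number of values of each coordinate is at most a product of positive integers with sum at most $m/q+3$. Since $g\le3^{g/3}$ for integers $g$, this product is at most $3\cdot3^{m/(3q)}$. Tensor-product interpolation represents every function with total degree at most $3q\,3^{m/(3q)}$. This full-rank property, holding at one $z$, holds almost everywhere. ∎

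For $q=1$, define $\Pi_{\mathcal G,A}(z)=\prod_{A'\ne A}|z_A-z_{A'}|$ and $\Pi(z)=\min_{\mathcal G,A}\Pi_{\mathcal G,A}(z)$. The next exponent is a real counterpart of the log canonical threshold of a hyperplane arrangement (Mustaţă 2006). We give a direct proof.

**Lemma A.3** *Under (A1), for $0<\delta\le1$, $\mathbb P\{\Pi(Z^{(k)})\le\delta\}$ is at most $C\delta^{\kappa_m}$ if $m\ne3$, and at most $C\delta\log(e/\delta)$ if $m=3$.*

*Proof* Fix $\mathcal G$ and $A$, and write $d=d(\mathcal G)$ and $N=N(\mathcal G)$. The differences between each block's other members and its member of $A$ form a bounded vector $y\in\mathbb R^d$ with bounded density. For one block of size $g$, the product is $\prod|y_i|$, and the probability is at most $C\delta\log^{g-2}(e/\delta)$. This covers $m\le3$. It also suffices for single blocks when $m\ge4$, since then $\kappa_m<1$.

Suppose that there are at least two blocks. The $N$ factors are linear forms in $y$ with coefficients in $\{0,1\}$ and at most one 1 in each block. A $j$-dimensional space of forms projects injectively onto some $j$ coordinates, with $j_l$ of them in block $l$. It therefore contains at most $\prod_l(1+j_l)-1$ factors.

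Consider the ratio $\{\prod_l(1+j_l)-1\}/\sum_lj_l$. Raising $j_l$ by one adds $\prod_{l'\ne l}(1+j_{l'})$ to the numerator. If another $j_{l'}$ is positive, this increment exceeds the ratio, so the ratio increases strictly. Otherwise the ratio stays equal to one. Consequently a subspace of dimension $1\le j<d$ contains fewer than $jN/d$ factors.

At each $y$, choose factors $\ell_1,\dots,\ell_d$ successively, each of least absolute value outside the span of its predecessors. There are finitely many possible sequences. Put $u_j=|\ell_j(y)|$, and let $N_j$ count the factors in the span of the first $j$, with $N_0=0$. Then $u_1\le\dots\le u_d$ and $\Pi_{\mathcal G,A}\ge\prod_ju_j^{N_j-N_{j-1}}$.

Substitute $u_j=t_jt_{j+1}\cdots t_d$, so that $t_j\le1$ for $j<d$. The last product becomes $\prod_jt_j^{N_j}$, and the Jacobian is $\prod_jt_j^{j-1}$. Integrating first over $t_d$ bounds the relevant volume by

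$$C\delta^{d/N}\prod_{j<d}\int_0^1t^{\,j-1-N_jd/N}\,dt\le C\delta^{d/N}\le C\delta^{\kappa_m}.\qquad∎$$

### A.3 Upper bounds

**Proposition A.4** *Assume (A1)–(A3), $\gamma<1$ and bounded $\tau$. Let the rule in Step 2 have $\pi=\mathbb P(Z^{(k)}\in\mathcal Z)$ with $s\epsilon/\pi\to0$. Suppose that, uniformly over $z\in\mathcal Z$ and $\|\alpha\|_\infty\le\tau$,*

$$\|v(z)\|_2\ge c,\qquad\Big|\sum_Aa_Ae^{\alpha^{\mathrm T}z_A}\Big|\le\zeta,\qquad\max_{A,A'}|\alpha^{\mathrm T}(z_A-z_{A'})|\to0.$$

*Then $\sup_\Theta\mathbb E\|\widehat\mu-\mu\|_2^2\lesssim\zeta^2+\epsilon/\pi$.*

*Proof* Put $\Gamma=\pi/(s\epsilon)\to\infty$. Sums over $k$ run over the $K_*$ selected sources. With design probability tending to one, $K_*\asymp K\pi=\Gamma s^2\log(2p)$ and, for all $2s$-sparse $\theta$,

$$\sum_k(\theta^{\mathrm T}\xi_k)^2\ge cK_*\|\theta\|_2^2,\qquad\sum_{k,i}(\theta^{\mathrm T}X_i^{(k)})^2\le CK_*\|\theta\|_2^2.\tag{7}$$

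Indeed, (A2) gives these bounds in conditional mean given the $Z$'s, and Hoeffding's inequality makes the entrywise errors $o_p(K_*/s)$. Fix such a design.

As in (5),

$$\mathbb EY_{kA}=\omega_k\exp(\mu^{\mathrm T}\bar X_{kA}+\alpha^{(k)\mathrm T}Z_A^{(k)}),$$

with $\omega_k$ free of $A$. Moreover $\omega_k\asymp1$. To see the lower bound, choose $t_0$ with $\max_iw_i\int_0^{t_0}\lambda_0=(1-\gamma)/2$. Then $\mathbb P(C_i>t_0)\ge(1-\gamma)/2$. So with probability at least $c$, all subjects satisfy $\widetilde T_i\le t_0<C_i$, and then some $Y_{kA}$ equals one.

By (7), $\|\mathbb EU(\mu)\|_{(2s)}\le CK_*\zeta$. The summands of $U(\mu)$ are independent with bounded coordinates, so

$$\mathbb E\|U(\mu)\|_{(2s)}^2\le C\{K_*^2\zeta^2+sK_*\log(2p)\}\le CK_*^2(\zeta^2+\epsilon/\pi).\tag{8}$$

Let $H=\sum_{k,A}Y_{kA}a_Ae^{-\mu^{\mathrm T}\bar X_{kA}}\xi_k\bar X_{kA}^{\mathrm T}$. Since $\sum_Aa_A\bar X_{kA}=\xi_k$, the third displayed hypothesis and (7) give $\theta^{\mathrm T}(\mathbb EH)\theta\ge cK_*\|\theta\|_2^2$ for $2s$-sparse $\theta$. By Hoeffding's inequality applied entrywise, the same holds for $H$, except with probability $(2p)^{-c\Gamma}$.

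For $b\in\mathcal B$ and $\theta=\mu-b$, expansion of the exponential and (7) give

$$\theta^{\mathrm T}\{U(b)-U(\mu)\}\ge\theta^{\mathrm T}H\theta-CK_*\|\theta\|_1\|\theta\|_2^2.$$

Hence, if $\|\theta\|_1\le2\rho\to0$ and $\|U(b)\|_{(2s)}\le\|U(\mu)\|_{(2s)}$, then

$$\|b-\mu\|_2\le C\|U(\mu)\|_{(2s)}/K_*.\tag{9}$$

The same arguments apply to Step 1, with $\zeta\le Ch_0$, $\pi\asymp h_0^q$ and $\Gamma_0\asymp\rho^{-4}$, which diverges by (A3). There $a_A\xi_k=\bar X_{kA}/2$. Since $y(e^y-1)\ge cy^2$ on bounded intervals, we have $\theta^{\mathrm T}\{U(b)-U(\mu)\}\ge c\,\theta^{\mathrm T}H\theta$ on all of $\mathcal B$. So (9) holds without localization, and, with $U$ and $K_*$ referring to Step 1,

$$\|\widetilde\mu-\mu\|_1\le C\rho^2+Cs\|U(\mu)-\mathbb EU(\mu)\|_\infty/K_*.$$

Thus $\mathbb P(\|\widetilde\mu-\mu\|_1>\rho)\le(2p)^{-c\sqrt{\Gamma_0}}$.

Because $s\le p$, the quantity $(2p)^{-c\sqrt\Gamma}$ is eventually smaller than any fixed power of $1/(s\Gamma)$. Also $1/(s\Gamma)=\epsilon/\pi$ and $1/(s\Gamma_0)\asymp h_0^2$. All exceptional probabilities are therefore $O(\epsilon/\pi)$. Outside these events, $\mu$ is feasible in Step 2 and (9) applies to $\widehat\mu$. Since $\mathcal B$ is bounded, (8) completes the proof. ∎

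*Upper bound in Theorem 2.2* Let $\delta$ be the asserted rate. By (A3), $s\delta^2\to0$. For the weights (4), the mean value theorem for divided differences gives

$$\Big|\sum_Aa_Ae^{\alpha z_A}\Big|\le C\min_A\Pi_{\mathcal G,A}(z).$$

For $m\ne3$, take $\mathcal G$ attaining $\kappa_m$. Select the designs in which every block has range at most $h=\delta^{1/N}$ and $\|v(z)\|_2\ge v_0$. The vector $v$ depends only on within-block differences and is invariant under their common positive rescaling. By Lemma A.2, a small fixed $v_0$ gives $\pi\ge ch^d=c\delta^{\kappa_m}$. Also $\zeta\le C\delta$.

For $m=3$, take the block $\{1,2,3\}$, for which $\|v\|_1=1$. Select the designs with $|z_2-z_1|,|z_3-z_1|\le\delta^{1/4}$ and $|z_2-z_1||z_3-z_1|\le\delta$. Then $\zeta\le C\delta$ and $\pi\ge c\delta\log(1/\delta)$.

In both cases $\epsilon/\pi\le C\delta^2$, and Proposition A.4 applies. ∎

*Upper bound in Theorem 2.3(i)* Take $\mathcal G$ attaining $r$. Ranks of polynomial matrices are constant almost everywhere. So for some $i$ and almost every $z$, the function $1\{i\in A\}$ is not a polynomial of degree below $r$ in $z_A$. Let $a$ be its normalized least squares residual on those polynomials. Then $v_i>0$, and Taylor's formula gives $\zeta\le C\tau^r$. Select $\{\|v\|_2\ge v_0\}$, with $v_0$ so small that $\pi\ge1/2$. Since $\tau\to0$, Proposition A.4 applies. ∎

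### A.4 Lower bounds

We first discard the numerical exit times. Rank invariance in the Cox model is classical (Kalbfleisch and Prentice 1973). Our reduction uses Ramsey's theorem, a device familiar from Moran et al. (1985). The theorem states that every finite colouring of the $n$-element subsets of $\mathbb N$ is constant on the $n$-element subsets of some infinite set (Ramsey 1930).

**Lemma A.5** *Fix $K$ and the design. Consider a submodel of $\Theta$ with unit baseline hazards, in which the subdensities of the $(T_i^{(k)},\Delta_i^{(k)})$ are uniformly Lipschitz and bounded by $Ce^{-ct}$. Then $R_K$ is at least the minimax risk in this submodel over estimators that use only the $K$ patterns.*

*Proof* We may assume that an estimator $\widehat\mu$ takes values in the convex hull of $\mathcal B$. Let $\omega$ be a vector of patterns and $E=\{e_1<\dots<e_{mK}\}\subset\mathbb N$. Define $F(E,\omega)$ as the mean of $\widehat\mu$ when the patterns are $\omega$ and the $j$th exit time of source $k$ is independently uniform on $e_{(k-1)m+j}+[0,1)$. Given $\varepsilon'>0$, Ramsey's theorem yields an infinite set $\mathcal H$ and a function $F_0$ with $\|F(E,\omega)-F_0(\omega)\|_2\le\varepsilon'$ for all $\omega$ and all $E\subset\mathcal H$.

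Give each source $n^2$ elements of $\mathcal H$, with later sources receiving larger elements. For each source, map the cells $[(l-1)/n,l/n)$, $l\le n^2$, increasingly and affinely onto the unit intervals starting at its elements. Translate $[n,\infty)$ beyond the last such interval. Applying this map to all event and censoring times gives a member of $\Theta$ with the same $\mu$ and the same patterns. Its baseline hazards are piecewise constant.

Let $n\to\infty$. Uniformly over the submodel, up to total variation $o(1)$, the exit times of a source fall in distinct cells and are independently uniform given the cells and event indicators. Jensen's inequality, conditionally on those variables, gives

$$\mathbb E\|\widehat\mu-\mu\|_2^2\ge\mathbb E\|F_0(\omega)-\mu\|_2^2-C\varepsilon'-o(1).$$

Take suprema and let $\varepsilon'\to0$. ∎

Next we match mixtures by their moments, following a general strategy for lower bounds (see Lepski et al. 1999). Write $\mu=\mu_0+\theta$, where $\mu_0=0$ for Theorems 2.2 and 2.3 and $\mu_0=(b_1+b_2)/2$ for Theorem 2.4. Since $R_K$ is nondecreasing in $\tau$, we may assume that $\tau$ is below a small constant. For a source with design $(x,z)$, put $\eta_i=\theta^{\mathrm T}x_i$.

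**Lemma A.6** *Let $\gamma\in(0,1)$ and $r=r_{m,q}$. There is a measurable function $\Pi_0(z)$, positive almost everywhere, with the following property. For each source there is a pattern law $Q$ and, for each $\theta$ with $\|\theta\|_1\le c$, a prior on $\alpha$ and the censoring laws whose pattern law $Q_\theta$ satisfies*

$$\mathrm{KL}(Q_\theta\|Q)\le C\|\eta\|_\infty^2\,1\{\|\eta\|_\infty>\tau^r\Pi_0(z)\}.$$

*For $q=1$ we may take $\Pi_0=c\Pi$. The priors are supported on a submodel as in Lemma A.5.*

*Proof* Put $w_j^0=\exp(\mu_0^{\mathrm T}x_j)$. We can choose $w^*$ from a fixed finite set so that (6) holds for all relevant $\theta$ and $\alpha$. Let $J$ be the number of diagrams. By Lemma A.1, choose $S^{[1]},\dots,S^{[J]}\in\mathcal S(w^*)$ such that the matrix $(I_\sigma(S^{[n]}))$ is invertible. Put $\bar I_\sigma=J^{-1}\sum_nI_\sigma(S^{[n]})$, and choose $b_{\sigma n}$ with

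$$J^{-1}\sum_nb_{\sigma n}I_{\sigma'}(S^{[n]})=\bar I_\sigma1\{\sigma=\sigma'\}.$$

Write $\alpha=\tau y$ with $y\in[-1,1]^q$. Given $(\theta,y,n)$, use the censoring laws that produce $S^{[n]}$. Let $Q$ be the pattern law when $\theta=0$ and $(y,n)$ is uniform. Pattern probabilities are Lipschitz in $w$ and bounded away from zero. So the uniform prior always gives $\mathrm{KL}(Q_\theta\|Q)\le C\|\eta\|_\infty^2$.

It remains to obtain $Q_\theta=Q$ when $\|\eta\|_\infty\le\tau^r\Pi_0(z)$. Give $(y,n)$ the signed density

$$J^{-1}\Big\{2^{-q}+\sum_\sigma b_{\sigma n}f_\sigma(y)\Big\}.\tag{10}$$

The mean of $\Psi_{\sigma,A}$ is then $w_A^0e^{\eta_A}\bar I_\sigma\int e^{\tau y^{\mathrm T}z_A}\{2^{-q}+f_\sigma(y)\}\,dy$. Fix a smooth probability density $\phi$ with compact support in the open cube, and put

$$F(u)=\frac{\int_{[-1,1]^q}e^{y^{\mathrm T}u}\,2^{-q}\,dy}{\int e^{y^{\mathrm T}u}\phi(y)\,dy}.$$

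Take $f_\sigma=P_\sigma(-\nabla)\phi$ for a polynomial $P_\sigma$. By integration by parts, all the means agree with those under $Q$ if

$$P_\sigma(\tau z_A)=(e^{-\eta_A}-1)F(\tau z_A),\qquad A\in\mathcal T_\sigma.\tag{11}$$

Theorem 2.1(i) then gives $Q_\theta=Q$, and the empty diagram shows that (10) has total mass one.

Let $\|P\|$ be the sum of the absolute coefficients of $P$. If the degrees are bounded and all $\|P_\sigma\|\le c$, then (10) is nonnegative. Singleton blocks only translate the nodes in (11), so they do not affect the following bounds.

For $q=1$, Lagrange interpolation gives $\|P_\sigma\|\le C\|\eta\|_\infty\tau^{-(M_m-1)}/\Pi(z)$, as required.

For general $q$ and almost every $z$, choose polynomials $P_i$ of degree at most $r$ with $P_i(\tau z_A)=1\{i\in A\}$ and $\|P_i\|\le C(z)\tau^{-r}$. There is also a polynomial $\widetilde F$ of degree below $M_m$ that agrees with $F$ at the nodes and has $\|\widetilde F\|\le C(z)$. To obtain it, add to the Taylor polynomial of degree $M_m-1$ an interpolant of the $O(\tau^{M_m})$ remainder. Then

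$$P_\sigma=\widetilde F\cdot\Big[\prod_i\{1+(e^{-\eta_i}-1)P_i\}-1\Big]$$

solves (11). The norm is submultiplicative, so $\|P_\sigma\|\le C(z)\|\eta\|_\infty\tau^{-r}$ whenever $\|\eta\|_\infty\le\tau^r$. Take $\Pi_0=\min\{1,c/C(z)\}$. ∎

**Proposition A.7** *Assume (A1)–(A3), $\gamma\in(0,1)$ and $s\delta^2\to0$. Put*

$$W=\sum_{k=1}^K\min\big[1,\ \delta^2/\{\tau^r\Pi_0(Z^{(k)})\}^2\big].$$

*There are constants $c_1,c_2>0$ such that, for large $K$, $\delta^2W\le c_1s\log(2p)$ implies $R_K\ge c_2\delta$.*

*Proof* Form $s$ disjoint groups of $g=\lfloor p/s\rfloor$ coordinates. Independently in each group, give $\theta$ one entry $\pm\delta/\sqrt s$, with uniform position and sign. Then $\|\theta\|_1\to0$, and the random signs give $\mathbb E\|\eta\|_\infty^4\le3m\delta^4$. For any $u>0$, it follows that

$$\mathbb E\big[\|\eta\|_\infty^21\{\|\eta\|_\infty>u\}\big]\le C\delta^2\min(1,\delta^2/u^2).$$

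Given $\theta$, use the priors of Lemma A.6 independently across sources. The mutual information between $\theta$ and the patterns is at most $C\delta^2W$.

The groups of $\theta$ are independent, and $\log(2g)\ge c\log(2p)$ by (A3). For small $c_1$, at least half of the groups therefore have mutual information at most $\frac14\log(2g)$ with the patterns. For such a group, Fano's inequality shows that the error probability $e$ of any decoder satisfies

$$-e\log e-(1-e)\log(1-e)+e\log(2g)\ge\tfrac34\log(2g).$$

Hence $e\ge c$. An error of the nearest-point decoder entails squared error at least $\delta^2/(2s)$ in that group. Sum over the groups and apply Lemma A.5. ∎

*Lower bound in Theorem 2.2* We have $\mathbb E\min(1,\delta^2/\Pi^2)=\int_0^1\mathbb P(\Pi<\delta/\sqrt t)\,dt$. Since $\kappa_m\le1$, Lemma A.3 gives $\mathbb EW\le CK\delta^{\kappa_m}$ for $m\ne3$ and $\mathbb EW\le CK\delta\log(e/\delta)$ for $m=3$. Let $\delta$ be a small constant times the asserted rate. These bounds diverge, and $\operatorname{Var}W\le\mathbb EW$. So $W$ is at most twice the bound with probability tending to one, and Proposition A.7 applies. ∎

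*Lower bounds in Theorem 2.3* Since $W\le K$, we always have $R_K\ge c\sqrt\epsilon$. Under (ii), take $\delta=a\sqrt\epsilon$ for any fixed $a>0$. Dominated convergence gives $W=o_p(K)$. Hence $R_K\ge c_2a\sqrt\epsilon$ with probability tending to one, and $a$ is arbitrary. ∎

### A.5 Proof of Theorem 2.4

Part (i) is covered by the preceding proofs. For (ii), put $N=m!-1$. Let $\mathbf P(\eta)\in\mathbb R^{N+1}$ list the probabilities of the rankings of independent exponential variables with rates $w_i=e^{\eta_i}$. Write $\partial_u$ for the derivative in direction $u$, and define

$$D(\eta,u;\mathbf y)=\det[\mathbf P(\eta),\partial_u\mathbf P(\eta),\dots,\partial_u^{N-1}\mathbf P(\eta),\mathbf y].$$

**Lemma A.8** *The analytic functions $D(\eta,u;\partial_u^N\mathbf P(\eta))$ and $D(\eta,u;\partial_x\mathbf P(\eta))|_{x=\eta}$ are nonzero for almost every $(\eta,u)$.*

*Proof* Let $\psi$ be a function of the ranking. Condition on $T_1,\dots,T_{m-1}$, with order statistics $T_{(j)}$ and $T_{(0)}=0$. Let $\psi_j$ be the value of $\psi$ when subject $m$ is inserted in position $j$. The conditional mean of $\psi$ is

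$$\psi_m+w_m\sum_{j<m}(\psi_j-\psi_m)(T_{(j)}-T_{(j-1)})+O(w_m^2T_{(m-1)}^2).$$

If $\mathbb E\psi=O(w_m^2)$ for an open set of $(w_1,\dots,w_{m-1})$, uniqueness of Laplace transforms makes the first two terms vanish almost everywhere. Then $\psi=0$. In particular, the coordinates of $\mathbf P$ are linearly independent.

These coordinates are convergent power series near zero in $y_i=w_{i+1}/w_i$. Order the monomials lexicographically, comparing the exponent of $y_{m-1}$ first, then that of $y_{m-2}$, and so on. Elimination gives a basis of their span with distinct lowest monomials $\exp(\mathbf n_j^{\mathrm T}\eta)$, $0\le j\le N$, each with coefficient one. By the first paragraph, the last coordinate of every $\mathbf n_j$ is 0 or 1. Both values occur, because the span contains $1$ and $w_m/(w_{m-1}+w_m)$.

Choose a linear functional that separates the $\mathbf n_j$. Relabel so that $\mathbf n_1$ maximizes it among those with last coordinate 1, and $\mathbf n_0$ minimizes it among those with last coordinate 0. Any difference parallel to $\mathbf n_1-\mathbf n_0$ must equal $\pm(\mathbf n_1-\mathbf n_0)$. By extremality it comes from this pair.

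On an open set of directions with $0<u_1-u_2\ll\dots\ll u_{m-1}-u_m$, the lowest monomials dominate along $\eta=tu$ as $t\to\infty$. Pass to the new basis, divide row $j$ by its lowest monomial, and put $\lambda_j=\mathbf n_j^{\mathrm T}u$. The determinant with last column $\partial_u^N\mathbf P$ tends to the Vandermonde determinant of the $\lambda_j$. For fixed $x$, the one with last column $\partial_x\mathbf P$ tends to that determinant times

$$\sum_j\frac{\mathbf n_j^{\mathrm T}x}{\prod_{l\ne j}(\lambda_j-\lambda_l)}.$$

If $(\mathbf n_1-\mathbf n_0)^{\mathrm T}x\ne0$, this rational function of $u$ has a pole along $\lambda_0=\lambda_1$. So neither determinant vanishes identically.

Finally, the second determinant is $\sum_ix_iD_i(\eta,u)$, with each $D_i$ rational in the $e^{\eta_j}$. If it vanished identically at $x=\eta$, analytic continuation and the shift $\eta_i\mapsto\eta_i+2\pi\sqrt{-1}$ would give $D_i\equiv0$ for all $i$, a contradiction. ∎

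*Upper bounds.* Let $h\le1$ satisfy $\tau h\to0$ and $Kh^{m-1}\to\infty$. Select the $K_*\asymp Kh^{m-1}$ sources with $\max_i|Z_i^{(k)}-Z_1^{(k)}|\le h$. Put $x_k=(X_i^{(k)})_i$ and $u_k=((Z_i^{(k)}-Z_1^{(k)})/h)_i$, and let $\mathbf e_k$ be the indicator vector of the observed ranking. In Step 2, replace (3) by

$$U(b)=\sum_kd_k(b)\,D(bx_k,u_k;\mathbf e_k),\qquad d_k(b)=D(bx_k,u_k;\partial_{x_k}\mathbf P(bx_k)).$$

The summands and their first two derivatives are bounded. Since $\mathbb E\mathbf e_k=\mathbf P(\mu x_k+\alpha^{(k)}hu_k)$, Taylor's formula gives $\mathbb EU(\mu)=O\{K_*(\tau h)^N\}$. Differentiating the identity $D(bx,u;\mathbf P(bx))=0$ gives

$$\mathbb EU'(\mu)=-\sum_kd_k(\mu)^2+O(K_*\tau h).$$

Given selection, $x_k$ and the last $m-1$ coordinates of $u_k$ have a joint density bounded below on a fixed open set. Adding a constant to $u$ does not change $D$. Lemma A.8 and $b_1>0$ thus give $\inf_{b\in\mathcal B}\mathbb E\,d_k(b)^2\ge c$, the mean being over the design. By the law of large numbers and equicontinuity, $\inf_b\sum_kd_k(b)^2\ge cK_*$ with design probability tending to one.

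Except with probability $Ce^{-cK_*}$, we then have $U'\le-cK_*$ within $2\rho$ of $\mu$. The analysis of Step 1 is unchanged. As in (8) and (9),

$$R_K\lesssim(\tau h)^N+(Kh^{m-1})^{-1/2}.$$

Take $h=1$ when $\tau^N=O(K^{-1/2})$, and $h=K^{-1/(2N+m-1)}$ when $\tau$ is fixed.

*Lower bounds.* Use unit baselines, $\theta=\pm\delta$, and $\alpha=\tau y$ with $y$ uniform on $[-1,1]$. Each source has divergence at most $C\delta^2$ from its pattern law $Q$ at $\theta=0$. The argument of Proposition A.7 gives $R_K\ge cK^{-1/2}$.

Now let $\tau^N\sqrt K\to\infty$ and $\delta=a/\sqrt K$ for fixed $a$. By decreasing $\tau$, we may also assume that $\tau\to0$. Choose bounded functions $f_0,\dots,f_N$ with $\int_{-1}^1y^if_j(y)\,dy=j!\,1\{i=j\}$ for $0\le i\le N$. Then

$$\tau^{-j}\int_{-1}^1\mathbf P\{(\mu_0+\theta)x+\tau yz\}f_j(y)\,dy\ \longrightarrow\ \partial_z^j\mathbf P(\mu_0x),\qquad0\le j\le N.$$

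By Lemma A.8, these limits form a basis for almost every $(x,z)$. For such a design and large $K$, the $O(\delta)$ discrepancy from $Q$ is removed by adding to the uniform density a combination of the $f_j$ with supremum norm $O(\delta\tau^{-N})=o(1)$. The result is nonnegative. Summing the matched ranking probabilities shows that it has mass one.

Thus all but $o_p(K)$ sources contribute zero divergence, and the total information is $o_p(1)$. Lemma A.5 and Fano's inequality give $R_K\ge ca/\sqrt K$ with probability tending to one. Since $a$ is arbitrary, the proof is complete. ∎

## References

Beyhum J, Dhaene G, Pakel C, Weidner M (2026) Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037

Bonhomme S (2012) Functional differencing. Econometrica 80:1337–1385

Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304

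Bonhomme S, Jochmans K, Weidner M (2026) Orthogonal moments in likelihood models. arXiv:2609.31561

Cai T, Liu M, Xia Y (2022) Individual data protected integrative regression analysis of high-dimensional heterogeneous data. J Am Stat Assoc 117:2105–2119

Chamberlain G (2010) Binary response models for panel data: identification and information. Econometrica 78:159–168

Cheng X, Lu W, Liu M (2015) Identification of homogeneous and heterogeneous variables in pooled cohort studies. Biometrics 71:397–403

Dhaene G, Weidner M (2023) Approximate functional differencing. arXiv:2301.13736

Holt J, Prentice R (1974) Survival analyses in twin studies and matched pair experiments. Biometrika 61:17–30

Honoré B, Kyriazidou E (2000) Panel data discrete choice models with lagged dependent variables. Econometrica 68:839–874

Honoré B, Weidner M (2020) Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942

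Kalbfleisch J, Prentice R (1973) Marginal likelihoods based on Cox's regression and life model. Biometrika 60:267–278

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113:221–253

Mackey L, Syrgkanis V, Zadik I (2018) Orthogonal machine learning: power and limitations. In: Proceedings of the 35th international conference on machine learning

Moran S, Snir M, Manber U (1985) Applications of Ramsey's theorem to decision tree complexity. J ACM 32:938–949

Mustaţă M (2006) Multiplier ideals of hyperplane arrangements. Trans Am Math Soc 358:5015–5023

Neyman J, Scott E (1948) Consistent estimates based on partially consistent observations. Econometrica 16:1–32

Ramsey F (1930) On a problem of formal logic. Proc Lond Math Soc 30:264–286

Ridder G, Tunalı İ (1999) Stratified partial likelihood estimation. J Econom 92:193–232

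Tang L, Zhou L, Song P (2019) Fusion learning algorithm to combine partially heterogeneous Cox models. Comput Stat 34:395–414

Waterman R, Lindsay B (1996) Projected score methods for approximating conditional scores. Biometrika 83:1–13

Ye X, He B, Liu Y, Ma S (2024) Privacy-preserving and homogeneity-pursuit integrative analysis for high-dimensional censored data. Stat Pap 65:2165–2190
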